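# Who Is Exposed by an Outbreak Count? The Exact Limit of Privacy for Contagious Attributes on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attribute spreads by an Independent Cascade from $s$ random seeds among $n$ individuals, and the number of active individuals is published with error $o(n)$. Rezaei, Gao and Sarwate showed that on two families of random graphs such a release endangers the nodes of highest degree. We determine the leakage for every node of every undirected network, with arbitrary transmission probabilities, whenever $s\to\infty$. The advantage of the best attack against the best mechanism is asymptotically the probability that the node lies in a giant component *given that it is inactive*. If this probability vanishes uniformly over a set of nodes, one simple mechanism gives all of them Pufferfish privacy with $\varepsilon\to0$. Otherwise no bounded $\varepsilon$ is attainable. For Erdős–Rényi graphs we obtain a sharp threshold, at an explicit multiple of $\log n/\log\log n$ seeds. For Chung–Lu networks with scale $b>1$ the threshold has order $n^{1/b}$.

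## 1 Introduction

When an attribute passes from person to person, a population total can carry information about one individual. Suppose a health agency announces roughly how many residents caught an infection. An observer who knows the contact network, and sees a surprisingly low number, may conclude that a well-connected resident was spared. For which residents is this inference possible, whatever perturbation the agency applies? Can the others be protected?

Rezaei, Gao and Sarwate [1] gave a first answer for the Independent Cascade model. They considered supercritical Erdős–Rényi and Chung–Lu graphs with $o(n/\log^2 n)$ seeds. They showed that a mechanism with maximum error $o(n)$ reveals whether the giant component is active, which gives high posterior confidence about the nodes of highest degree. Their argument needs a single giant component, with all other components much smaller. It has no converse, and they ask whether adequate privacy can be achieved under slightly different assumptions.

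This paper removes the assumptions on the network and proves a matching converse.

**Our Contribution.** We measure an attack by its success under each of the two values of the secret, so that guessing the likelier value earns nothing.

- Theorem 1 gives the exact asymptotic minimax advantage against any node of any network when $s\to\infty$. There may be several giant components, their sizes may be random, and $s$ may be linear in $n$.
- The same theorem characterizes the sets of nodes that can be given Pufferfish privacy with sublinear error. Theorems 2 and 5 give finite-$n$ versions of the two directions.
- On every network with a fixed transmission rate below one, all nodes of degree $o(s)$ can be protected together (Corollary 1). This gives a positive answer to the closing question of [1], under the utility requirement used there.
- Theorems 3 and 4 find how many seeds it takes to protect the influencers in the two random models of [1]. For Erdős–Rényi graphs the constant is sharp.

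The condition $s\to\infty$ cannot be dropped from Theorem 1. For fixed $s$ and a single giant component, Proposition 1 gives the exact advantage.

## 2 Related Work

The closest work is [1], which followed an experimental study of inference attacks on contagious attributes [2]. We use the Pufferfish framework of Kifer and Machanavajjhala [3]. Its general-purpose mechanism is the Wasserstein mechanism of Song, Wang and Chaudhuri [4], discussed in Section 5.1. Ghosh and Kleinberg [5] and Bai et al. [6] translate differential privacy into guarantees for correlated data. Our lower bound applies to every accurate mechanism. Other work on private epidemic analysis protects cascade records or the contact network itself [7, 8].

Outbreak sizes have been analyzed beyond random graphs, for instance on large-set expanders [9]. Here we need their law on an arbitrary graph, conditioned on an event that may be exponentially unlikely. Our tool, Lemma 1, is a three-point percolation inequality. It is motivated by the inequalities and questions of Gladkov and Zimin [10] and Gladkov [11], which concern unconditional connection probabilities. Its proof rests on a theorem of van den Berg, Häggström and Kahn [12]. The auxiliary seeds in Appendix B are the familiar ghost field of percolation theory [13]. Our mechanism combines randomized rounding with randomized response [14].

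## 3 Preliminaries

### 3.1 Data Model

A network is a set $V$ of $n$ nodes with a transmission probability $q_{uv}=q_{vu}\in[0,1]$ for each pair. A graph $G$ with transmission rate $q$ is the case where $q_{uv}=q$ on edges and $q_{uv}=0$ elsewhere. The seed set $S$ is a uniformly random $s$-subset of $V$, with $1\le s<n$. The network and $s$ are public.

### 3.2 Contagion Model

We use the triggering-set description of the Independent Cascade [15], as in [1]. The random graph $H$ contains each pair $uv$ with probability $q_{uv}$, independently of the other pairs and of $S$. We write $\leftrightarrow$ for connection in $H$, $C(v)$ for the component of $v$, and $C_i^H$ for the $i$-th largest component. Put

$$x_v=\mathbf 1\{v\leftrightarrow S\},\qquad X=\sum_v x_v,\qquad \mu=\mathbb E X,\qquad \theta=s^{-1/4}.$$

We consider the privacy only of nodes with $\Pr[x_v=0]>0$. When $v$ is clear, $\Pr_j$ and $\mathbb E_j$ denote conditioning on $x_v=j$.

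### 3.3 Privacy and Utility

A mechanism $\mathcal M$ is a randomized real-valued function of $(H,S)$. This includes noise added to $X$ and estimates built from locally perturbed reports.

**Definition 1 (Utility).** $\mathcal M$ is *$(\alpha,\beta)$-accurate* if $\Pr[|\mathcal M-X|>\alpha n]\le\beta$ on every input. A sequence of mechanisms has *sublinear error* if it is $(\alpha,o(1))$-accurate for every fixed $\alpha>0$.

This is the high-probability utility requirement of [1].

**Definition 2 (Privacy).** The *advantage* against $v$ is

$$\operatorname{Adv}_v(\mathcal M)=\sup_A\big(\Pr\nolimits_0[\mathcal M\in A]-\Pr\nolimits_1[\mathcal M\in A]\big).$$

$\mathcal M$ is *$\varepsilon$-private for $V'$* if $\Pr_j[\mathcal M\in A]\le e^\varepsilon\Pr_{1-j}[\mathcal M\in A]$ for all $v\in V'$, $j\in\{0,1\}$ and $A$. This is $\varepsilon$-Pufferfish privacy for the statuses of the nodes in $V'$.

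Along a sequence of networks, a node $v=v_n$ is *exposed* if every mechanism with sublinear error has $\operatorname{Adv}_v\to1$. The adversary then recovers $x_v$ with high probability, whichever value it has. A set $V'=V_n'$ is *protectable* if some mechanism with sublinear error is $o(1)$-private for $V'$.

## 4 Giant Components and the Exposure of Individual Nodes

### 4.1 Arbitrary Networks

The quantity that governs leakage is

$$\gamma_v(\delta)=\Pr\big[\,|C(v)|>\delta n \;\big|\; x_v=0\,\big].$$

**Theorem 1.** *Consider any sequence of networks with $s\to\infty$.*

1. *For any nodes $v=v_n$,*
$$\min_{\mathcal M}\ \limsup_{n\to\infty}\operatorname{Adv}_v(\mathcal M)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\gamma_v(\delta),$$
*where the minimum is over mechanisms with sublinear error. The same holds with $\liminf$ on both sides. In particular, $v$ is exposed if and only if $\lim_{\delta\downarrow0}\liminf_n\gamma_v(\delta)=1$.*

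2. *For any sets $V'=V_n'$, the following are equivalent:*
   - *(a) $V'$ is protectable;*
   - *(b) some mechanism with sublinear error is $O(1)$-private for $V'$;*
   - *(c) $\max_{v\in V'}\mathbb E[\,|C(v)|\mid x_v=0\,]=o(n)$.*

A node can be inactive because its component is small, or because its component is large and every seed missed it. The theorem says that the second explanation always shows in the count and the first never does. A node may therefore belong to the giant component with probability tending to one and still be protectable.

The proof uses two lemmas, proved in Appendices A and B. The first loses nothing when the conditioning event is rare.

**Lemma 1.** *For nodes $u,v$ and a fixed nonempty set $T$ with $\Pr[v\not\leftrightarrow T]>0$,*

$$\sqrt{\Pr[u\leftrightarrow T\cup\{v\}]}\ \le\ \sqrt{\Pr[u\leftrightarrow T\mid v\not\leftrightarrow T]}+\sqrt{\Pr[u\leftrightarrow v\mid v\not\leftrightarrow T]}.$$

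The second locates the count under each value of the secret. We write $t_+=\max(t,0)$.

**Lemma 2.** *For every network, every $s$, every node $v$ and every $\delta\in(0,1]$:*

1. $\mathbb E_1|X-\mu|\le 9\theta n$;
2. $\mathbb E_0\big(X-\mu+|C(v)|^2/n\big)_+\le3\theta n$;
3. $\mathbb E_0\big[\,|X-\mu|\,\mathbf 1\{|C(v)|\le\delta n\}\big]\le(11\sqrt\delta+30\theta)n$.

Parts 1 and 2 give an attack that needs to know only $\mu$ and the accuracy of the release.

**Theorem 2.** *Let $\mathcal M$ be $(\alpha,\beta)$-accurate, and let $\mathcal A$ be the event $\mathcal M<\mu-2\alpha n$. For every node $v$,*

$$\Pr\nolimits_1[\mathcal A]\le\beta+\frac{9\theta}{\alpha},\qquad \Pr\nolimits_0[\mathcal A]\ge\gamma_v(2\sqrt\alpha)-\beta-\frac{3\theta}\alpha .$$

*Proof.* If $\mathcal A$ occurs and the error is at most $\alpha n$, then $X<\mu-\alpha n$. Part 1 of Lemma 2 and Markov's inequality give the first bound.

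By part 2, $X\le\mu+\alpha n-|C(v)|^2/n$ outside an event of $\Pr_0$-probability at most $3\theta/\alpha$. If also $|C(v)|>2\sqrt\alpha\,n$, then $X<\mu-3\alpha n$. In that case $\mathcal A$ occurs unless the error exceeds $\alpha n$. ∎

Section 5 gives the matching mechanism and completes the proof of Theorem 1. We first apply the theorem to the models of [1]. The realized graph $G$ is public. A statement holds *with high probability* (w.h.p.) if it holds along every sequence of graphs taken from certain sets of probability $1-o(1)$.

### 4.2 Erdős–Rényi Graphs

Let $G\sim G(n,c/n)$, with fixed $q\in(0,1)$ and $cq>1$. Let $y\in(0,1)$ solve $1-y=e^{-cqy}$, and put

$$s^*=\frac{\log(1-q)}{\log(1-y)}\cdot\frac{\log n}{\log\log n}.$$

**Theorem 3.** *Fix $\eta\in(0,1)$ and let $s\to\infty$.*

1. *If $s\le(1-\eta)s^*$, then w.h.p. $G$ has an exposed node, of degree at least $(1-\eta)\log n/\log\log n$.*
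2. *If $s\ge(1+\eta)s^*$, then w.h.p. the set of all nodes is protectable.*

The proof is in Appendix C. Part 2 is consistent with [1], although the theorem there allows $o(n/\log^2n)$ seeds. That theorem detects inactivity from a very small output of a mechanism whose error is bounded with certainty. Above $s^*$, such outputs are rare even when the node is inactive. A failure probability tending to zero, which Definition 1 allows, is enough to mask them.

### 4.3 Chung–Lu Power-Law Networks

Let $w_i=d(n/i)^{1/b}$ and $\ell=\sum_iw_i$, and join $i$ and $j$ in $G$ with probability $\min(1,w_iw_j/\ell)$. Fix $b>1$, $d>0$ and $q\in(0,1)$. Assume the cascade is supercritical, that is, $b\le2$ or $qd(b-1)>b-2$.

**Theorem 4.** *There are constants $c_1,c_2>0$, depending only on $b,d,q$, such that the following hold when $s\to\infty$.*

1. *Any given node $i=i_n$ with $w_i\ge c_1s$ is w.h.p. exposed.*
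2. *W.h.p. the set of all nodes of degree at most $c_2s$ is protectable.*

This is also proved in Appendix C. Part 1 covers every rank $i\le n(d/(c_1s))^b$. The maximum degree is $O(n^{1/b})$ w.h.p., so the number of seeds needed to protect everyone has order $n^{1/b}$.

### 4.4 Notes on a Fixed Number of Seeds

Theorem 1 fails for bounded $s$. If $H$ always consists of two components of size $n/2$ and $s=1$, then $X$ is constant although $\gamma_v(1/3)=1$. With a single giant component, the argument of [1] can be made exact.

**Proposition 1.** *Fix $s$. Suppose that $|C_1^H|/n\to y\in(0,1)$ and $|C_2^H|/n\to0$ in probability, and that $\Pr[v\in C_1^H]\to h>0$. With $r=(1-y)^s$, the least limiting advantage of a mechanism with sublinear error is $r/(1-h+hr)$. Thus $v$ is exposed exactly when $h=1$.*

*Proof.* We have $\Pr[x_v=1,\ v\notin C_1^H]\le s\,\mathbb E|C_2^H|/n\to0$, so $\Pr[x_v=1]\to h(1-r)\in(0,1)$. The probability that $C_1^H$ is inactive therefore tends to $0$ under $\Pr_1$ and to $r/(1-h+hr)$ under $\Pr_0$. Under both laws, $X/n-y\mathbf 1\{C_1^H\text{ active}\}\to0$ in mean.

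Comparing the output with $yn/2$ attains the stated advantage. By (1) below, the mechanism $\mathcal R_{N,0}$ with $N\to\infty$ slowly enough allows no more. ∎

## 5 Hiding the Status of the Remaining Nodes

For an integer $N\ge1$ and $\beta\in[0,1]$, the mechanism $\mathcal R_{N,\beta}$ outputs a point of the grid $\{0,n/N,2n/N,\dots,n\}$:

- with probability $1-\beta$, it rounds $X$ to one of the two adjacent grid points, at random and without bias;
- with probability $\beta$, it outputs a uniformly random grid point.

It is $(1/N,\beta)$-accurate.

**Theorem 5.** *Let $V'\subseteq V$ and $\delta\in(0,1]$, and put*

$$\tau=\max_{v\in V'}\gamma_v(\delta)+N(11\sqrt\delta+39\theta).$$

*Then $\operatorname{Adv}_v(\mathcal R_{N,\beta})\le\tau$ for all $v\in V'$. If $\beta>0$, the mechanism is $\big((N+1)\tau/\beta\big)$-private for $V'$.*

*Proof.* Let $\nu_t$ be the output law on a real input $t\in[0,n]$. Then

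$$\operatorname{TV}(\nu_t,\nu_{t'})\le\min\{1,\ N|t-t'|/n\}.\tag{1}$$

This is immediate within one grid cell, and follows in general from the triangle inequality.

By (1) and part 1 of Lemma 2, the output law given $x_v=1$ is within $9N\theta$ of $\nu_\mu$. By part 3, the output law given $x_v=0$ is within $\gamma_v(\delta)+N(11\sqrt\delta+30\theta)$ of $\nu_\mu$. This bounds the advantage.

Each grid point has probability at least $\beta/(N+1)$ under both laws, and its two probabilities differ by at most $\tau$. Their ratio is thus at most $1+(N+1)\tau/\beta$. ∎

*Proof of Theorem 1.* For part 1, fix $\alpha>0$. By Theorem 2, every mechanism with sublinear error has $\operatorname{Adv}_v\ge\gamma_v(2\sqrt\alpha)-o(1)$. Letting $\alpha\downarrow0$ gives the lower bound.

For the upper bound, a diagonal argument gives $\delta_n\to0$ with $\limsup_n\gamma_v(\delta_n)\le\lim_{\delta\downarrow0}\limsup_n\gamma_v(\delta)$. Choose $N\to\infty$ with $N(\sqrt{\delta_n}+\theta)\to0$, and apply Theorem 5 with $\beta=0$. Both steps work equally with $\liminf$.

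In part 2, (a) clearly implies (b). Under (b), Theorem 2 gives, for every fixed $\alpha$ and uniformly in $v\in V'$,

$$\gamma_v(2\sqrt\alpha)\le\beta+3\theta/\alpha+e^{\varepsilon}(\beta+9\theta/\alpha)\to0.$$

This implies (c).

Finally assume (c), and write the maximum there as $\rho n$, so that $\rho\to0$. Markov's inequality gives $\gamma_v(\sqrt\rho)\le\sqrt\rho$ on $V'$. Apply Theorem 5 with $\delta=\sqrt\rho$, $\beta=1/N$, and $N\to\infty$ so slowly that $N^3(\rho^{1/4}+\theta)\to0$. This proves (a). ∎

The criterion has a sufficient condition that can be read off a node's own edges. Let $\lambda_v=-\sum_{u\ne v}\log(1-q_{uv})$. For a common rate $q$, this is $\deg(v)\log\frac1{1-q}$.

**Corollary 1.** *On any sequence of networks with $s\to\infty$, every set $V'$ with $\max_{v\in V'}\lambda_v=o(s)$ is protectable.*

*Proof.* Let $\pi(k)=\binom{n-k}s/\binom ns$ be the probability that $S$ misses a given $k$-set. The node $v$ is isolated in $H$ with probability $e^{-\lambda_v}$, so $\Pr[x_v=0]\ge e^{-\lambda_v}\pi(1)$. Also $\pi(k)\le\pi(1)e^{-s(k-1)/n}$ for $k\ge1$. Hence $\mathbb E_0\,e^{s(|C(v)|-1)/n}\le e^{\lambda_v}$. Jensen's inequality gives $\mathbb E_0|C(v)|\le1+n\lambda_v/s$, and Theorem 1 applies. ∎

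### 5.1 Comparison with the Wasserstein Mechanism

It is shown in [1] that on a connected graph with a dominant giant component, the Wasserstein mechanism adds noise of order $n$ to protect any node. That mechanism is calibrated to the $\infty$-Wasserstein distance, which charges for a discrepancy however small its probability. Theorem 1 determines when linear error is actually necessary. On bounded-degree graphs with fixed $q<1$ and $s\to\infty$, for example, it never is.

## 6 Conclusion and Future Work

With a growing number of seeds, an accurate count must reveal a node's status exactly to the extent that its inactivity is explained by an unseeded giant component. This holds on every undirected network, and randomized rounding attains the bound.

We have not optimized the finite-$n$ rates. The proof uses independent undirected edges and uniformly placed seeds. Directed cascades, targeted seeding and the Linear Threshold model are not covered.

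## Appendix A. Proof of Lemma 1

We use the following result [12, Theorem 1.3]. *In a finite graph with independent edges, let $v$ be a node outside a set $Y$. Conditionally on $v\not\leftrightarrow Y$, any two increasing functions of the component of $v$ are nonnegatively correlated.*

Fix $p,p'>1$ with $1/p+1/p'=1$, so that $pp'=p+p'$.

**Step 1: a convexity fact.** Let $f,f_1,f_2$ be positive, nonincreasing, affine functions on $[0,1]$, with decay rates $r=-f'/f$ and $r_i=-f_i'/f_i$. We claim that if $r_1+r_2\le r$ on $(0,1)$, then

$$\Psi=(f/f_1)^p(f/f_2)^{p'}$$

is convex.

Put $\xi=r-r_1$ and $\zeta=r-r_2$, so that $\xi\ge r_2\ge0$ and $\zeta\ge r_1\ge0$. Then $r^2-r_1^2=\xi(\xi+2r_1)\le\xi^2+2\xi\zeta$, and likewise $r^2-r_2^2\le\zeta^2+2\xi\zeta$. Therefore

$$\frac{\Psi''}{\Psi}=(p\xi+p'\zeta)^2-p(r^2-r_1^2)-p'(r^2-r_2^2)\ \ge\ p(p-1)\xi^2+p'(p'-1)\zeta^2\ \ge0 .$$

**Step 2: induction on edges.** Merge $T$ into a single node $g$. We allow parallel edges and discard loops. The lemma is trivial if $u\in\{v,g\}$, so assume the three nodes are distinct. By continuity we may assume that all edge probabilities are below $1$.

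Let $\mathcal F$ be the event that $u,v,g$ lie in three different components, and put

$$f=\Pr[\mathcal F],\quad f_0=\Pr[u\not\leftrightarrow\{v,g\}],\quad f_1=\Pr[v\not\leftrightarrow\{u,g\}],\quad f_2=\Pr[g\not\leftrightarrow\{u,v\}].$$

All four are positive. We prove by induction on the number of edges that

$$f_0\ge\Psi=(f/f_1)^p(f/f_2)^{p'}.\tag{2}$$

If $u$ has no edges, both sides equal $1$. Otherwise pick an edge $e=uz$, and view the four quantities as affine functions of its probability $t$.

Suppose $z=g$. Then $f_1$ is constant, while $f,f_0,f_2$ are proportional to $1-t$. By the induction hypothesis,

$$\Psi(t)=(1-t)^p\Psi(0)\le(1-t)f_0(0)=f_0(t).$$

The case $z=v$ is symmetric.

Now suppose $z\notin\{v,g\}$. The values $t=0$ and $t=1$ correspond to deleting and contracting $e$. So (2) holds at both endpoints, and the four functions are positive on $[0,1]$. Since $f_0$ is affine, it suffices to show that $\Psi$ is convex.

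Adding $e$ destroys $\mathcal F$ exactly when $z$ is connected to $v$ or to $g$. It destroys $v\not\leftrightarrow\{u,g\}$ exactly when $z\leftrightarrow v$, and it destroys $g\not\leftrightarrow\{u,v\}$ exactly when $z\leftrightarrow g$. In each case, the event together with the stated connection forces $e$ to be absent. Hence, for $0<t<1$,

$$\begin{aligned}
(1-t)\,r&=\Pr[z\leftrightarrow v\mid\mathcal F]+\Pr[z\leftrightarrow g\mid \mathcal F],\\
(1-t)\,r_1&=\Pr[z\leftrightarrow v\mid v\not\leftrightarrow\{u,g\}],\\
(1-t)\,r_2&=\Pr[z\leftrightarrow g\mid g\not\leftrightarrow\{u,v\}].
\end{aligned}$$

Condition on $v\not\leftrightarrow\{u,g\}$. Given $C(v)$, the probability of $u\not\leftrightarrow g$ is its probability in the graph with the nodes of $C(v)$ removed. This is increasing in $C(v)$, and so is $\mathbf 1\{z\in C(v)\}$. By [12], further conditioning on $u\not\leftrightarrow g$ can only raise the probability of $z\leftrightarrow v$. That is, $(1-t)r_1\le\Pr[z\leftrightarrow v\mid\mathcal F]$.

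Symmetrically, $(1-t)r_2\le\Pr[z\leftrightarrow g\mid\mathcal F]$. Thus $r_1+r_2\le r$, and Step 1 completes the induction.

**Step 3: linearization.** Let $a=\Pr[u\leftrightarrow g\mid v\not\leftrightarrow g]$ and $a'=\Pr[u\leftrightarrow v\mid v\not\leftrightarrow g]$. The right side of (2) equals $\Phi(1)$, where

$$\Phi(t)=\left(\frac{1-t(a+a')}{1-ta'}\right)^{p}\left(\frac{1-t(a+a')}{1-ta}\right)^{p'}.$$

Step 1 applies to $\Phi$, because

$$\frac{a'}{1-ta'}+\frac a{1-ta}\le\frac{a+a'}{1-t(a+a')}.$$

So $\Phi(1)\ge\Phi(0)+\Phi'(0)=1-pa-p'a'$, and (2) gives $1-f_0\le pa+p'a'$. The infimum of the right side over $p$ is $(\sqrt a+\sqrt{a'})^2$. ∎

## Appendix B. Proof of Lemma 2

For a set $T$, let $x_v^T=\mathbf 1\{v\leftrightarrow T\}$ and $X^T=\sum_vx_v^T$, and let $m(T)$ be the mean of $X^T$ over $H$. Let $F=\mathbb E[X\mid H]$, an increasing function of $H$. We use Harris's inequality [16]: increasing functions of $H$ are nonnegatively correlated.

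### B.1 Preparatory Bounds

**Covariances.** Fix $T$, and let $a,a'$ be as in Step 3. Lemma 1 gives $\sqrt{\Pr[u\leftrightarrow T]}-\sqrt a\le\sqrt{a'}$, and hence $\Pr[u\leftrightarrow T]-a\le2\sqrt{a'\Pr[u\leftrightarrow T]}$. Multiplying by $\Pr[v\not\leftrightarrow T]$,

$$\operatorname{Cov}(x_u^T,x_v^T)\le2\sqrt{\Pr[u\leftrightarrow T]\,\Pr[v\not\leftrightarrow T]\,\Pr[u\leftrightarrow v,\ v\not\leftrightarrow T]}.$$

This is trivially true when $\Pr[v\not\leftrightarrow T]=0$. It also holds with $u$ and $v$ exchanged, which leaves the last factor unchanged.

Now let $T$ be random and independent of $H$. In either version, bound the factor that involves only $u$ and $T$ by $1$, sum over $u$, and average over $T$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{Cov}(x_v^T,X^T\mid T)\le2\sqrt{n\,\min\{\Pr[v\leftrightarrow T],\Pr[v\not\leftrightarrow T]\}\;\mathbb E\big[|C(v)|\mathbf 1\{v\not\leftrightarrow T\}\big]}.\tag{3}$$

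**Seeds.** Recall that $\pi(k)$ is the probability that $S$ misses a given $k$-set. Since $\pi(k)\le e^{-sk/n}\le(1+sk/n)^{-1}$,

$$k\,\pi(k)\le\frac ns\,(1-\pi(k))\le\frac ns.\tag{4}$$

Fix $H$, and draw $s$ seeds uniformly without replacement from a union $U$ of its components. A component $C\subseteq U$ is missed with probability at most $\pi(|C|)$. Missing one component makes missing another less likely, because it shrinks the set from which the seeds are drawn. The variance of the resulting count is therefore at most

$$\sum_C|C|^2\pi(|C|)\le n^2/s.\tag{5}$$

**The unconditioned count.** Taking $T=S$ in (3) and using (4),

$$\mathbb E\operatorname{Cov}(x_v,X\mid S)\le2\theta^2n\Pr[x_v=1].\tag{6}$$

Summing over $v$ gives $\mathbb E\operatorname{Var}(X\mid S)\le2\theta^2n^2$. Also $m(S)-\mu=\mathbb E[X-F\mid S]$, so $\operatorname{Var}m(S)\le\mathbb E(X-F)^2\le n^2/s$ by (5). Hence $\operatorname{Var}X\le3\theta^2n^2$, and

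$$\mathbb E|X-\mu|\le2\theta n,\qquad\mathbb E(F-\mu)_+=\tfrac12\mathbb E|F-\mu|\le\theta n.\tag{7}$$

### B.2 Part 1

Let $D(S)=\mathbb E[\,|X-\mu|\mid S\,]$. For fixed $S$, the function $X-|X-\mu|$ is increasing in $H$. Harris's inequality gives $\operatorname{Cov}(x_v,|X-\mu|\mid S)\le\operatorname{Cov}(x_v,X\mid S)$. With (6),

$$\mathbb E\big[x_v|X-\mu|\big]\le\sum_B\Pr[C(v)=B]\;\mathbb E\big[D(S)\mathbf 1\{S\cap B\ne\emptyset\}\big]+2\theta^2n\Pr[x_v=1].\tag{8}$$

Fix a node $z$, and let $z'$ be a uniform element of $S$. Put $\tilde S=S$ if $z\in S$, and $\tilde S=(S\setminus\{z'\})\cup\{z\}$ otherwise. By symmetry, $\tilde S$ has the law of $S$ given $z\in S$. Both $X^S$ and $X^{\tilde S}$ lie between $X^{S\setminus\{z'\}}$ and $X^{S\cup\{z\}}$.

Adding $z$ to $S$ gains at most $n/s$ nodes in expectation, by (4). Removing $z'$ loses at most $n/s$ in expectation, because the sets lost by removing different seeds are disjoint. So (7) gives

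$$\mathbb E[D(S)\mid z\in S]\le2\theta n+2n/s\le4\theta n.$$

Using either (7) or a union bound over $z\in B$,

$$\mathbb E\big[D(S)\mathbf 1\{S\cap B\ne\emptyset\}\big]\le4\theta n\min\{1,s|B|/n\}\le7\theta n\,(1-\pi(|B|)).$$

The last step uses $1-e^{-t}\ge(1-1/e)\min\{1,t\}$. The sum in (8) is thus at most $7\theta n\Pr[x_v=1]$, and part 1 follows.

### B.3 Part 2

Fix $H$ with $B=C(v)$ of size $k\le n-s$. Let $\Gamma(j)$ be the expected number of nodes activated by a uniform $j$-subset of $V\setminus B$. Then $\mathbb E_0[X\mid H]=\Gamma(s)\le n-k$.

If we keep a random $j$ of the $s$ seeds, each seeded component stays seeded with probability at least $j/s$. So $\Gamma(j)\ge(j/s)\Gamma(s)$ for $j\le s$. Without conditioning on $x_v$, the mean of $|S\setminus B|$ is $s(1-k/n)$. Using (4),

$$F=k(1-\pi(k))+\mathbb E\,\Gamma(|S\setminus B|)\ \ge\ k-\frac ns+\Big(1-\frac kn\Big)\Gamma(s)\ \ge\ \Gamma(s)+\frac{k^2}n-\frac ns .$$

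Together with (5) for $U=V\setminus B$, this gives

$$\mathbb E_0\big[(X-\mu+k^2/n)_+\mid H\big]\le\frac n{\sqrt s}+\frac ns+(F-\mu)_+ .$$

Conditioning on $x_v=0$ reweights the law of $H$ by the decreasing function $\pi(|C(v)|)$. By Harris's inequality and (7), $\mathbb E_0(F-\mu)_+\le\theta n$. Part 2 follows.

### B.4 Part 3

We add a few auxiliary seeds. Requiring $C(v)$ to avoid them suppresses large components and hardly changes the count.

Let $K\ge1$, and let $R$ contain each node independently with probability $1-e^{-K/n}$, independently of $(H,S)$. Put $T=S\cup R$, $\mathcal D=\{v\not\leftrightarrow T\}$ and $\xi=|C(v)|/n$. Then

$$\Pr[\mathcal D\mid H,S]=\mathbf 1\{x_v=0\}\,e^{-K\xi}.$$

Write $Z=\Pr[x_v=0]$. It follows that $\Pr[\mathcal D]\le Z$ and $\mathbb E[|C(v)|\mathbf 1_{\mathcal D}]\le nZ/K$. The left side of (3) equals $\mathbb E[(m(T)-X^T)\mathbf 1_{\mathcal D}]$, so

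$$\mathbb E\big[(m(T)-X^T)\mathbf 1_{\mathcal D}\big]\le 2nZ/\sqrt K.\tag{9}$$

We now replace $X^T$ by $X$ and $m(T)$ by $\mu$. Given $H$ and $\mathcal D$, with $B=C(v)$, the set $S$ is a uniform $s$-subset of $V\setminus B$. The set $R$ is independent of $S$ and contains each node outside $B$ with probability at most $K/n$. By (4),

$$\mathbb E[X^T-X\mid H,\mathcal D]\le\sum_{z\notin B}\frac Kn\,|C(z)|\,\pi(|C(z)|)\le\frac{Kn}s.\tag{10}$$

Let $\varphi(k)=k(1-\pi(k))$. Then

$$\varphi(k)-\varphi(k-1)=1-\pi(k-1)+k\big(\pi(k-1)-\pi(k)\big)\le2,$$

since the last term is the probability that a $k$-set contains exactly one seed.

Let $C'$ range over the components of an independent copy of $H$. A uniform $s$-subset of $V\setminus B$ meets $C'$ with probability at least $1-\pi(|C'\setminus B|)$. Since $T\supseteq S$,

$$\mathbb E[m(T)\mid H,\mathcal D]\ge\mathbb E\sum_{C'}\varphi(|C'\setminus B|)\ge\mathbb E\sum_{C'}\varphi(|C'|)-2|B|=\mu-2|B|.\tag{11}$$

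Combining (9), (10) and (11) and dividing by $Z$,

$$\mathbb E_0\big[(\mu-X)e^{-K\xi}\big]\le n\Big(\frac2{\sqrt K}+\frac2K+\frac Ks\Big).$$

Since $|X-\mu|=(\mu-X)+2(X-\mu)_+$, part 2 now gives

$$\mathbb E_0\big[|X-\mu|e^{-K\xi}\big]\le n\Big(\frac4{\sqrt K}+\frac Ks+6\theta\Big).$$

Take $K=\min\{1/\delta,\sqrt s\}$. The right side is then at most $(4\sqrt\delta+11\theta)n$, and $e^{-K\xi}\ge1/e$ when $\xi\le\delta$. As $4e<11$ and $11e<30$, part 3 follows. ∎

## Appendix C. Proofs of Theorems 3 and 4

Say that a sequence of networks has a *stable giant of density $y\in(0,1)$* if, for every fixed $\sigma>0$,

$$\Pr\big[\,\big||C_1^H|-yn\big|>\sigma n\ \text{ or }\ |C_2^H|>\sigma n\,\big]\le e^{-\Omega(n)}.\tag{12}$$

We use the following special case of [17, Theorem 1.4]. *Suppose the matrices $(nq_{ij})$, viewed as step functions on $[0,1]^2$, converge in $L^1$ to a positive symmetric kernel whose integral operator has norm greater than $1$. Then (12) holds, where $y$ is the survival probability of the Poisson branching process with that kernel.*

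Suppose (12) holds on average over a random graph $G$. By Markov's inequality and a diagonal choice over $\sigma$, it then holds w.h.p. for the realized graph.

**Lemma 3.** *Consider graphs with fixed rate $q\in(0,1)$, maximum degree $o(n)$ and a stable giant of density $y$. Fix $\eta\in(0,1)$ and let $s\to\infty$.*

1. *The set of nodes with $(1-q)^{\deg v}\ge(1-y)^{(1-\eta)s}$ is protectable.*
2. *If $s=o(n)$ and $\Pr[|C(v)|\le yn/2]\le(1-y)^{(1+\eta)s}$, then $v$ is exposed.*

*Proof.* For part 1, we have $\Pr[x_v=0]\ge(1-q)^{\deg v}\pi(1)$ and $\pi(k)/\pi(1)\le((n-k)/(n-1))^s$. For fixed $\delta>\sigma>0$ and large $n$, (12) gives

$$\gamma_v(\delta)\le(1-q)^{-\deg v}\big((1-y+2\sigma)^s+e^{-\Omega(n)}\big).$$

Choose $\sigma$ so that $1-y+2\sigma<(1-y)^{1-\eta}$. The bound then tends to zero uniformly over the stated set, and Theorem 1 applies.

For part 2, we have $\pi(k)\ge(1-k/(n-s))^s$ for $k\le n-s$. So (12) gives $\Pr[x_v=0]\ge\frac12(1-y-2\sigma)^s$ for small $\sigma$ and large $n$. Hence

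$$1-\gamma_v(y/2)\le2(1-y)^{(1+\eta)s}(1-y-2\sigma)^{-s},$$

which tends to zero if $\sigma$ is small enough. Theorem 1 applies again. ∎

### C.1 Theorem 3

The kernel is the constant $cq$, so there is w.h.p. a stable giant of density $y$. Put $\Delta=\log n/\log\log n$, so that $(1-q)^\Delta=(1-y)^{s^*}$. The maximum degree is $(1+o(1))\Delta$ w.h.p. [18]. Part 2 of the theorem follows from part 1 of Lemma 3.

For part 1, we find a node with nearly $\Delta$ neighbors that are each very likely to join the giant. Fix a small $\sigma<\eta/3$ and a large integer $K$. Split $V$ into sets $A$ and $B$ of size $\lfloor\sigma n\rfloor$ and a remainder $W$. By [17], if $\sigma$ is small enough, $H[W]$ has a component $Q$ of size greater than $yn/2$ except with probability $e^{-\Omega(n)}$.

Let $B^*$ be the set of nodes of $B$ with at least $K$ neighbors in $W$. W.h.p. $|B^*|=\Omega(n)$. Given $B^*$, each node of $A$ independently has at least $k=\lceil(1-\sigma)\Delta\rceil$ neighbors in $B^*$ with probability $n^{-(1-\sigma)+o(1)}$. So w.h.p. some node of $A$ does. Let $v$ be the first one.

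This choice depends only on the edges between $A$ and $B$ and on the degrees from $B$ into $W$. Given those data, the neighborhoods in $W$ of the nodes of $B^*$ are uniform subsets of the given sizes, independent of each other and of $H[W]$. For large $n$, each such node has no edge of $H$ into $Q$ with probability at most $(1-qy/3)^K$. Averaging over the rest of $G$ and over $H$,

$$\Pr[|C(v)|\le yn/2]\le\big(1-q+q(1-qy/3)^K\big)^k+e^{-\Omega(n)}\le2(1-q)^{(1-\sigma)k},$$

provided $K$ is large enough. By Markov's inequality, w.h.p. the realized graph satisfies

$$\Pr\big[|C(v)|\le yn/2\mid G\big]\le(1-q)^{(1-2\sigma)k}\le(1-y)^{(1-3\sigma)s^*}\le(1-y)^{\frac{1-3\sigma}{1-\eta}s}.$$

Since $3\sigma<\eta$, part 2 of Lemma 3 shows that $v$ is exposed. ∎

### C.2 Theorem 4

Let $w(t)=dt^{-1/b}$ and $\bar w=\int_0^1w=db/(b-1)$. Then $\ell\le n\bar w$ and $\ell/n\to\bar w$. By dominated convergence, the matrices $\big(nq\min(1,w_iw_j/\ell)\big)$ converge in $L^1$ to the kernel $q\,w(t)w(t')/\bar w$.

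Its operator norm is $q\int_0^1w^2/\bar w$. This is infinite for $b\le2$ and equals $qd(b-1)/(b-2)$ otherwise, so it exceeds $1$. Hence there is w.h.p. a stable giant of some density $y$. By a Chernoff bound, the maximum degree is w.h.p. $O(n^{1/b})=o(n)$. Part 1 of Lemma 3 now gives part 2 of the theorem, for any $c_2<\log(1-y)/\log(1-q)$.

For part 1, delete the edges at node $i$. This does not change the limiting kernel. So, except with probability $e^{-\Omega(n)}$, the remaining triggering set has a component $Q$ of size greater than $yn/2$.

Every weight is at least $d$. For large $n$, each pair $ij$ with $j\in Q$ therefore lies in $H$ independently with probability at least $qw_id/(n\bar w)$. Put $c_3=qyd/(2\bar w)$. Averaging over $G$ and $H$, and using $w_i=o(n)$,

$$\Pr[|C(i)|\le yn/2]\le e^{-c_3w_i}+e^{-\Omega(n)}\le2e^{-c_3w_i}.$$

By Markov's inequality, $\Pr[|C(i)|\le yn/2\mid G]\le e^{-c_3w_i/2}$ except for a set of graphs of probability at most $2e^{-c_3w_i/2}$.

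Take $c_1=(4/c_3)\log\frac1{1-y}$. If $w_i\ge c_1s$, then $w_i\to\infty$, $s=o(n)$, and $e^{-c_3w_i/2}\le(1-y)^{2s}$. Part 2 of Lemma 3 shows that $i$ is w.h.p. exposed. ∎
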